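\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Randomized equilibria with superlinear price impact]{Randomized Nash equilibria for relative investors with superlinear price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ investors with positive competition weights $\theta_i$ whose average position enters the drift of a stock through a signed power with exponent $\gamma>1$. B\"auerle and G\"oll showed that a CARA investor then has no best response to constant strategies. We show that equilibria can nevertheless exist if the investors randomize privately and see each other's positions either not at all or with an arbitrarily short delay. For two investors, or for $n$ identical ones, a Nash equilibrium in strategies with bounded paths exists if and only if $\gamma\neq n/\theta_i$ for all $i$. In that case, every constant profile is played with probability arbitrarily close to one in some equilibrium. For heterogeneous investors and $\gamma<n$, a single inequality between the preference parameters decides existence, apart from the case of equality. The non-existence statements concern unobserved positions. The results hold for CARA utility and for CRRA utility with relative risk aversion above one.
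\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Portfolio game; Price impact; Mixed strategy; Relative performance\\
\textsc{JEL subject classifications:} C72, C73, G11}

\section{Introduction}

In this paper, we examine how far a non-existence result for portfolio games with price impact can be extended. In the game of B\"auerle and G\"oll \cite{BG}, $n$ investors compare their terminal wealth with that of their competitors, and their average position $\bar\pi$ changes the drift of the stock from $\mu$ to $\mu+g(\bar\pi)$. If $g$ grows superlinearly, a CARA investor has no best response to constant strategies \cite[Proposition 4.1]{BG}. The authors conclude that no Nash equilibrium is to be expected, and they conjecture the same for CRRA utility \cite[Remark 5.3]{BG}. We confirm both statements for pure strategies. For privately randomized strategies, we show that they fail for a large set of parameters.

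Two lines of research are relevant. The first concerns portfolio games. Relative performance criteria were studied in \cite{ET,LZ}, and drifts that depend on a large investor's position in \cite{CC,KK}. Both features are combined in \cite{BG}, where the unique constant equilibrium is computed for linear $g$. More recently, Horst, Schmidek and Zhang \cite{HSZ} treated linear impact with random coefficients and idiosyncratic noise under a weak interaction condition; see \cite{Z} for related mean field games. We know of no existence result for superlinear increasing impact in this class of games.

The second line concerns randomization. Execution games can lack pure equilibria \cite{SSZ}, and Campbell and Nutz \cite{CN} asked whether private randomization restores existence. They proved that it does not in a general class of execution games, because a trader's cost is strictly convex in her strategy. We use their notion of a randomized strategy. Our game lacks this convexity, and it also lacks the compactness behind the usual existence theorems for mixed equilibria. The idea that unbounded payoffs allow very rare, very large actions to support many mixed equilibria is known from Bertrand competition, see Baye and Morgan \cite{BM} and Kaplan and Wettstein \cite{KW}. There the action is a single price, and the equilibrium distribution solves an explicit indifference equation. Here every adapted trading strategy has to be deterred.

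Let $g(x)=\alpha\sgn(x)|x|^\gamma$ with $\alpha>0$ and $\gamma>1$. Let agent $i$ have risk tolerance $\delta_i>0$ and competition weight $\theta_i\in(0,1]$. Strategies have bounded paths, and equilibria are required to have finite expected utilities. For CARA utility we prove the following.
\begin{itemize}
\item For $n=2$, or for identical agents, an equilibrium exists if and only if $\gamma\neq n/\theta_i$ for all $i$.
\item For $1<\gamma<n$, an equilibrium exists if
\[
(n-1)\max_i\,(\delta_i/\theta_i)^{1/\gamma}<\sum_{j=1}^n(\delta_j/\theta_j)^{1/\gamma},
\]
and none exists if the reverse strict inequality holds.
\item In these cases of existence, any constant profile is played with probability arbitrarily close to one in some equilibrium. The vectors of equilibrium utilities are dense in $(-\infty,0)^n$.
\end{itemize}
The existence theorem only needs $g$ to behave like a power at infinity. It remains true if the agents observe each other's positions with any positive delay, and it fails without delay.

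The construction rests on a simple mechanism. A small probability of a huge position of her competitors acts on an agent like a portfolio constraint. These huge positions must be optimal for the agents who hold them, which is enforced by still larger and rarer positions, and so on.

Section \ref{sec:market} describes the market. In Section \ref{sec:cara}, we construct the equilibria. Section \ref{sec:non} contains the non-existence results, and Section \ref{sec:crra} treats CRRA utility.

\section{Price impact market with private randomization}\label{sec:market}

Let $n\ge2$ and $T>0$. Let $W$ be a Brownian motion on $[0,T]$, and let $\Xi_1,\dots,\Xi_n$ be independent uniform random variables, independent of $W$. The filtration $(\mathcal F^i_t)$ of agent $i$ is the usual augmentation of the one generated by $\Xi_i$ and $W$. Her set $\mathcal A_i$ of strategies consists of all $(\mathcal F^i_t)$-progressively measurable processes with almost surely bounded paths. The bound may be random. A strategy is \emph{pure} if it is adapted to $W$ alone. The bond price is $1$, and the stock price satisfies
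\[
\dx S_t=S_t\big((\mu+g(\bar\pi_t))\,\dx t+\sigma\,\dx W_t\big),\qquad \bar\pi_t=\frac1n\sum_{j=1}^n\pi^j_t,
\]
with constants $\mu\in\R$ and $\sigma>0$. Unless stated otherwise, we assume that
\begin{equation}\label{eq:G}
g\in C^1(\R),\qquad \lim_{|x|\to\infty}\frac{g'(x)}{|x|^{\gamma-1}}=\alpha\gamma\qquad\text{for some }\alpha>0,\ \gamma>1,
\end{equation}
and that $\theta_i\in(0,1]$ for all $i$. We write
\[
p=\gamma+1,\quad c=\alpha n^{-\gamma},\quad G(s)=g(s/n),\quad G_0(s)=c\sgn(s)|s|^\gamma,\quad \vartheta_i=\frac{\theta_i}{n},\quad R^i=\sum_{j\ne i}\pi^j .
\]
The norms $\|\cdot\|_q$ and the pairing $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,T]$. A \emph{path} is a deterministic bounded measurable function on $[0,T]$. Step functions have finitely many steps.

\begin{remark}
a) As in \cite{CN}, an agent sees the market noise and her own randomization, but not the affected price. Corollary \ref{cor:delay} relaxes this.

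b) In \cite{BG}, strategies have square integrable paths. For superlinear $g$, this does not ensure that the wealth process is defined, which is why we ask for bounded paths.
\end{remark}

\section{Optimization under CARA utility with superlinear price impact}\label{sec:cara}

Here $\pi^i$ is the amount invested by agent $i$, so her wealth satisfies $\dx X^i_t=\pi^i_t\,\dx S_t/S_t$ with a given initial value. She maximizes
\[
\E\Big[-\exp\Big(-\frac1{\delta_i}\Big(X^i_T-\vartheta_i\sum_{j\neq i}X^j_T\Big)\Big)\Big].
\]
This is a negative constant times the \emph{loss} $V_i(\pi)=\E[e^{-a_iY^i(\pi)}]$, where $a_i=1/\delta_i$ and
\begin{equation}\label{eq:Y}
\begin{split}
Y^i(\pi)={}&\int_0^T(\pi^i_t-\vartheta_iR^i_t)\big((\mu+G(\pi^i_t+R^i_t))\,\dx t+\sigma\,\dx W_t\big)\\
&-\chi\frac{\sigma^2}{2}\Big(\|\pi^i\|_2^2-\vartheta_i\sum_{j\ne i}\|\pi^j\|_2^2\Big)
\end{split}
\end{equation}
with $\chi=0$. All proofs in Sections \ref{sec:cara} and \ref{sec:non} allow arbitrary $a_i>0$ and $\chi\in\{0,1\}$. The case $\chi=1$ will be used for CRRA utility.

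\begin{definition}
A profile $\pi\in\mathcal A_1\times\dots\times\mathcal A_n$ is a \emph{Nash equilibrium} if $V_i(\pi)<\infty$ and $V_i(\pi)\le V_i(\varphi,\pi^{-i})$ for all $i$ and all $\varphi\in\mathcal A_i$.
\end{definition}

Suppose that agent $i$ uses a path $\varphi$ and the others use paths $y=(y^j)_{j\neq i}$ with sum $R$. Then $Y^i$ is Gaussian and the loss equals $e^{F_i(\varphi,y)}$, where
\[
F_i(\varphi,y)=\int_0^Tf_i(\varphi_t,y_t)\,\dx t,\qquad f_i(x,y)=a_i(\vartheta_ir-x)G(x+r)+q_i(x,y),\quad r=\sum_{j\neq i}y^j,
\]
and $q_i$ is a polynomial of degree at most two. For any $\varphi\in\mathcal A_i$ and paths $y$, we have the pathwise identity
\begin{equation}\label{eq:pathwise}
e^{-a_iY^i(\varphi,y)}=\mathcal E_i(\varphi)\,Z_i(y)\,e^{\widetilde F_i(\varphi,y)},\qquad \widetilde F_i(\varphi,y)=F_i(\varphi,y)+a_i^2\sigma^2\vartheta_i\langle\varphi,R\rangle .
\end{equation}
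Here $\mathcal E_i(\varphi)$ and $Z_i(y)$ are the stochastic exponentials at time $T$ of $-a_i\sigma\int\varphi\,\dx W$ and $a_i\sigma\vartheta_i\int R\,\dx W$.

By \eqref{eq:G} and $p>2$,
\begin{equation}\label{eq:scale}
H^{-p}f_i(Hx,Hy)\longrightarrow e_i(x,r):=a_i(\vartheta_ir-x)G_0(x+r)\qquad(H\to\infty)
\end{equation}
locally uniformly, together with the derivative in $x$. The same holds for the integrand of $\widetilde F_i$. We have $e_i(sx,sr)=|s|^pe_i(x,r)$ for all real $s$, and
\begin{equation}\label{eq:de}
\partial_xe_i(x,r)=a_ic\,|x+r|^{\gamma-1}\big((\gamma\vartheta_i-1)r-px\big).
\end{equation}
Finally, $e_i(x,0)=-a_ic|x|^p$ and $e_i(0,r)=k_i|r|^p$, where
\[
k_i=a_i\vartheta_ic=\frac cn\,\kappa_i^{-\gamma},\qquad \kappa_i:=(a_i\theta_i)^{-1/\gamma}.
\]

For the rest of this section, we assume that $\gamma\theta_i\neq n$ for all $i$ and that one of the following conditions holds:
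\begin{itemize}
\item[(A)] $(n-2)\max_i\kappa_i<(n-1)\min_i\kappa_i$;
\item[(B)] $(n-1)\max_i\kappa_i<\sum_j\kappa_j$, and $\gamma\theta_i<n$ for all $i$.
\end{itemize}
Condition (A) is automatic for $n=2$ and for identical agents.

\subsection{Auxiliary results}

The competitors of an agent $i$ will act together although they randomize independently. To achieve this, they share a tall and thin spike. The first lemma chooses the shares so that the spike matters only if all $n-1$ of them play it. We write $u_J=\sum_{j\in J}u_j$.

\begin{lemma}\label{lem:shares}
For every $i$, there are $u_j>0$, $j\neq i$, with sum $1$ such that
\[
e_h(0,u_J)<k_iu_J\qquad\text{and}\qquad e_h(u_h,u_J)<k_iu_J
\]
for all $h\ne i$ and all nonempty sets $J$ of agents that contain neither $i$ nor $h$.
\end{lemma}

\begin{proof}
The first inequality is equivalent to $u_J<\kappa_h/\kappa_i$. Under (A), take $u_j=1/(n-1)$. Then $u_J\le(n-2)/(n-1)<\kappa_h/\kappa_i$. Moreover, $\vartheta_hu_J<u_h$, so $e_h(u_h,u_J)<0$.

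Under (B), put $\kappa_{-i}=\sum_{j\neq i}\kappa_j$ and $u_j=1-(n-2)\kappa_j/\kappa_{-i}$. These numbers have sum $1$. Condition (B) gives $(n-2)\kappa_i<\kappa_{-i}$, and therefore
\[
(n-2)(n-1)\kappa_j\le(n-2)(\kappa_i+\kappa_{-i})<(n-1)\kappa_{-i}.
\]
Thus $u_j>0$. Next, $u_J\le1-u_h=(n-2)\kappa_h/\kappa_{-i}<\kappa_h/\kappa_i$. Finally, $e_h(u_h,u_J)\le e_h(0,u_J)$ by \eqref{eq:de} and $\gamma\vartheta_h<1$.
\end{proof}

The next lemma will be used to make an agent indifferent between a full spike and no spike, while a fraction of the spike is unattractive.

\begin{lemma}\label{lem:two}
Fix an agent $h$ and $u>0$, and put $\Theta_\rho(\lambda)=e_h(\lambda u,\rho)-e_h(0,\rho)$. There is $\rho_*\neq0$ such that
\[
\Theta_{\rho_*}(1)=0,\qquad \Theta_{\rho_*}>0\text{ on }(0,1),\qquad \Theta_{\rho_*}'(0)>0>\Theta_{\rho_*}'(1),
\]
and $\rho\mapsto\Theta_\rho(1)$ changes sign at $\rho_*$.
\end{lemma}

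\begin{proof}
The function $e_h(\cdot,1)$ vanishes at $-1$ and $\vartheta_h$. By \eqref{eq:de}, its derivative is positive on $(-1,x_*)$ and negative on $(x_*,\vartheta_h)$, where $x_*=(\gamma\vartheta_h-1)/p\neq0$. Hence there is $x_1\in(-1,\vartheta_h)$, on the other side of $x_*$ from $0$, with $e_h(x_1,1)=e_h(0,1)$. Since $\Theta_\rho(\lambda)=|\rho|^p\big(e_h(\lambda u/\rho,1)-e_h(0,1)\big)$, we can take $\rho_*=u/x_1$.
\end{proof}

A \emph{threat} against agent $i$ is a pair $\tau=(y,b)$ of step functions $y=(y^j)_{j\neq i}$ and a weight $b>0$. We associate with it the terms
\[
D_\tau(\varphi)=b\,e^{F_i(\varphi,y)},\qquad \widetilde D_\tau(\varphi)=b\,Z_i(y)\,e^{\widetilde F_i(\varphi,y)}.
\]
If $\Delta$ is the convex hull of finitely many paths and $\Phi$ is a differentiable function on $\Delta$, let
\[
\|\Phi\|_\Delta=\sup_{\psi,\psi',\psi''\in\Delta}\big(|\Phi(\psi)|+|\Phi'(\psi)[\psi'-\psi'']|\big).
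\]
The following lemma produces threats that are harmless on $\Delta$ and severe on a given ball. They must be severe for most realizations of $W$, since the agent may react to $W$.

\begin{lemma}\label{lem:wall}
Let $\Delta$ be the convex hull of finitely many paths, and let $B$ be a closed ball in $L^p$ that is disjoint from $\Delta$. For every agent $i$ and all $N,\eps>0$, there is a finite family of threats against $i$ with $\sum_\tau\|D_\tau\|_\Delta\le\eps$ such that, with probability at least $1-\eps$,
\[
\sum_\tau\widetilde D_\tau(\varphi)\ge N\qquad\text{for all }\varphi\in B\text{ with }\|\varphi\|_\infty\le N .
\]
\end{lemma}

\begin{proof}
Both sets are bounded, closed and convex, $\Delta$ is compact, and step functions are dense in the dual of $L^p$. Hence there are a step function $\ell$ and a number $\ell_0$ with $\langle\ell,\cdot\rangle\le\ell_0-2$ on $\Delta$ and $\langle\ell,\cdot\rangle\ge\ell_0+2$ on $B$.

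Let $\zeta$ be an auxiliary variable with values $2$ and $-1$, taken with probabilities $1/3$ and $2/3$, and write $\E'$ for its expectation. Then $\E'\zeta=0$, $\E'\zeta^2=2$ and $\E'G_0(\zeta r)=\frac{2^\gamma-2}{3}G_0(r)$. Since $\gamma>1$ and $\gamma\vartheta_i\neq1$, there is a step function $w$ with
\[
a_i(\gamma\vartheta_i-1)\,\E'G_0(\zeta w)=\ell .
\]
Divide $[0,T]$ into $d$ equal intervals $Q_1,\dots,Q_d$. For $\xi\in\{2,-1\}^d$, let $P(\xi)$ be its probability under $d$ independent copies of $\zeta$. For $M\ge1$, define the threat $\tau(\xi)=(y_\xi,b_\xi)$ by
\[
y^j_\xi=\frac{M\xi_lw}{n-1}\ \text{ on }Q_l,\qquad b_\xi=P(\xi)\exp\big(-F_i(0,y_\xi)-\ell_0M^\gamma\big).
\]
We only consider $\varphi$ with $\varphi\in\Delta$ or $\|\varphi\|_\infty\le N$. Constants $C$ do not depend on $\varphi,\xi,M,d$. Put
\[
\Phi_l(\varphi,\xi_l)=a_i(\gamma\vartheta_i-1)\int_{Q_l}\varphi\,G_0(\xi_lw)\,\dx t .
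\]
Then $|\Phi_l|\le C/d$ and $\sum_l\E'\Phi_l(\varphi,\zeta)=\langle\ell,\varphi\rangle$. By \eqref{eq:scale} and \eqref{eq:de}, $M^{-\gamma}\partial_xf_i(x,My)$ tends to $a_i(\gamma\vartheta_i-1)G_0(r)$, uniformly for bounded $x$ and $y$. So for all large $M$, independently of $d$ and $\xi$, both $F_i(\varphi,y_\xi)$ and $\widetilde F_i(\varphi,y_\xi)$ differ from
\[
F_i(0,y_\xi)+M^\gamma\sum_l\Phi_l(\varphi,\xi_l)
\]
by at most $M^\gamma$. Moreover, the derivatives of $F_i(\cdot,y_\xi)$ that enter $\|\cdot\|_\Delta$ are at most $CM^\gamma$ in absolute value. A linear function attains its maximum over $\Delta$ at one of finitely many vertices. Summing over the vertices and using Hoeffding's lemma, we obtain
\begin{equation}\label{eq:wall}
\sum_\xi\|D_{\tau(\xi)}\|_\Delta\le CM^\gamma\exp\big(-M^\gamma+CM^{2\gamma}/d\big).
\end{equation}

For the lower bound, let $X_l=a_i\sigma\vartheta_iM\int_{Q_l}w\,\dx W$. For fixed $M$, these are independent centered Gaussian variables with variances $\sigma_l^2=O(1/d)$. We have
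\[
\sum_\xi\widetilde D_{\tau(\xi)}(\varphi)\ge e^{-(\ell_0+1)M^\gamma}\prod_{l=1}^d\E'\exp\Big(\zeta X_l-\tfrac12\zeta^2\sigma_l^2+M^\gamma\Phi_l(\varphi,\zeta)\Big).
\]
On the event $\{\max_l|X_l|\le1\}$, Taylor's formula shows that the logarithm of the $l$-th factor is
\[
M^\gamma\,\E'\Phi_l(\varphi,\zeta)+X_l^2-\sigma_l^2+O\big(|X_l|^3+d^{-3/2}\big),
\]
uniformly in $\varphi$. As $d\to\infty$, the probability of this event tends to $1$, while $\sum_l(X_l^2-\sigma_l^2)$ and $\sum_l|X_l|^3$ tend to $0$ in probability. Hence, with probability tending to $1$, the sum is at least $\exp(M^\gamma-1)$ for all $\varphi\in B$ with $\|\varphi\|_\infty\le N$. In view of \eqref{eq:wall}, it remains to choose first $M$ and then $d$ large.
\end{proof}

\subsection{Construction of the strategies}

Fix $z\in\R^n$, regarded as a constant profile, numbers $v_h>V_h(z)$, and $\eps\in(0,1/4)$. Put $\eps_m=2^{-m}\eps$. We also fix
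\begin{itemize}
\item disjoint open intervals $\hat I_1,\hat I_2,\ldots\subset(T/2,T)$;
\item a partition $\mathcal N_0,\mathcal N_1,\dots$ of the positive integers into infinite sets, and the sets $E_m=\bigcup_{l\in\mathcal N_m}(2^{-l-1}T,2^{-l}T]$;
\item a sequence $(h_m,B_m)_{m\geq 1}$ that lists infinitely often every pair of an agent and a closed ball in $L^p$ with positive rational radius and center in a fixed countable dense set.
\end{itemize}

Each agent $h$ has a list of weighted paths. At the start, it contains only $z_h$, with weight $1$. There is also a first-in first-out queue of threats. At the start, it contains the threat $(z^{-h},v_h/V_h(z)-1)$ against each agent $h$. Every threat $\tau$ has a \emph{multiplier} $s_\tau$. It equals $1$, except for the threats $\tau(m,h)$ introduced below, whose multipliers $s_{m,h}\in[1/2,2]$ stay free until the end. No path and no threat will depend on the multipliers.

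At stage $m\ge1$, we remove the first threat $\tau=(y,b)$ from the queue and carry it out. Say it is directed against $i$, and let $u_j$ be the shares of Lemma \ref{lem:shares}. We choose numbers $L=L_m\ge1$ and $H=H_m\ge1$ and an interval $I_m\subset\hat I_m$ of length $LH^{-p}$. Every agent $j\ne i$ adds to her list the path
\begin{equation}\label{eq:newpath}
x^j_m=\begin{cases}Hu_j&\text{on }I_m,\\ y^j+H^{-1}\mathbf 1_{E_m}&\text{elsewhere,}\end{cases}\qquad\text{with weight }\big(s_\tau\,b\,e^{-k_iL}\big)^{u_j}.
\end{equation}
Then finitely many new threats are appended to the queue. The small term $H^{-1}\mathbf 1_{E_m}$ makes the path recognizable immediately after time $0$.

Let $\Delta^m_h$ be the convex hull of the paths of agent $h$ after stage $m$, and put
\[
C^m_h(\varphi)=\sum_{y'}\omega(y')\,e^{F_h(\varphi,y')}+\sum_{\tau'}s_{\tau'}D_{\tau'}(\varphi).
\]
The first sum runs over all profiles of paths in the current lists of the competitors of $h$, and $\omega(y')$ is the product of their weights. The second sum runs over the threats against $h$ that are still waiting. Note that $C^0_h(z_h)=v_h$.

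Each $C^m_h$ is $L^1$-Lipschitz on sets of uniformly bounded paths. So, starting from $\eta_0=1$, we can choose $\eta_m\in(0,\eta_{m-1}]$ after stage $m$ such that, for all agents and multipliers,
\begin{equation}\label{eq:eta}
|C^m_h(\varphi)-C^m_h(\varphi')|\le\frac1m\qquad\text{if }\|\varphi\|_\infty,\|\varphi'\|_\infty\le m\text{ and }\|\varphi-\varphi'\|_1\le m\eta_m .
\end{equation}

\begin{lemma}\label{lem:stage}
Stage $m$ can be performed so that the following holds for all agents $h$ and all values of the multipliers.
\begin{enumerate}
\item[(i)] The new weights are at most $\eps_m/L$. We have $\|C^m_h-C^{m-1}_h\|_{\Delta^{m-1}_h}\le\eps_mv_h$, and the new threats against $h$ satisfy $\sum_{\tau'}s_{\tau'}\|D_{\tau'}\|_{\Delta_h^{m-1}}\le\eps_mv_h$.
\item[(ii)] If $h\ne i$, there is a new threat $\tau(m,h)$ against $h$, and $|C^m_h(x^h_m)-s_{m,h}v_h|\le\eps_mv_h$. For all $\psi\in\Delta^{m-1}_h$ and $\lambda\in[0,1]$, the path $\varphi_\lambda=(1-\lambda)\psi+\lambda x^h_m$ satisfies
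\[
C^m_h(\varphi_\lambda)\ge4v_h\qquad\text{or}\qquad\Big|\frac{\dx}{\dx\lambda}C^m_h(\varphi_\lambda)\Big|\ge v_h .
\]
\item[(iii)] For $x_m=(x^j_m)_{j\neq i}$, we have $\omega(x_m)e^{F_i(\varphi,x_m)}\ge(1-\eps_m)s_\tau D_\tau(\varphi)$ whenever $\|\varphi\|_\infty\le m$. With probability at least $1-\eps_m$, all such $\varphi$ also satisfy
\[
\omega(x_m)Z_i(x_m)e^{\widetilde F_i(\varphi,x_m)}\ge(1-\eps_m)s_\tau\widetilde D_\tau(\varphi).
\]
\item[(iv)] If $B_m$ is disjoint from $\Delta^m_{h_m}$, the new threats against $h_m$ include a family for which, with probability at least $1-\eps_m$, we have $\sum_{\tau'}\widetilde D_{\tau'}(\varphi)\ge m$ for all $\varphi\in B_m$ with $\|\varphi\|_\infty\le m$.
\item[(v)] With $\beta_m=1+\max_{j\neq i}(\|y^j\|_\infty+|z_j|)$, we have for all $j\neq i$
\[
u_jL^{1/p}\ge2^{m+1}T^{1/p}\beta_m,\qquad\|x^j_m-z_j\|_1\le2^{-m}\eta_{m-1}H .
\]
\end{enumerate}
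\end{lemma}

\begin{proof}
We compute the limit $H\to\infty$ for fixed $L$, and then take $L$ large. Let $\psi\in\Delta^{m-1}_h$. For $h\neq i$, put $\varphi^\circ_\lambda=(1-\lambda)\psi+\lambda y^h$. For $h=i$, only $\lambda=0$ occurs, and $\varphi_0=\varphi_0^\circ=\psi$.

Consider a term of $C^m_h$ that does not come from a new threat, and let $y'$ be its profile. Let $J$ be the set of agents who use their new path in $y'$, and let $y^\circ$ arise from $y'$ by replacing $x^j_m$ with $y^j$ for $j\in J$. Outside $I_m$, the paths $\varphi_\lambda$ and $y'$ differ from $\varphi_\lambda^\circ$ and $y^\circ$ by at most $1/H$. On $I_m$, after division by $H$, they tend to $\lambda u_h$ and $(u_j\mathbf 1_{j\in J})_j$. Hence \eqref{eq:scale} gives
\begin{equation}\label{eq:limit}
F_h(\varphi_\lambda,y')\longrightarrow F_h(\varphi^\circ_\lambda,y^\circ)+L\,e_h(\lambda u_h,u_J),
\end{equation}
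uniformly in $(\psi,\lambda)$ and together with the derivative in $\lambda$. At $\lambda=0$, the derivatives that enter $\|\cdot\|_{\Delta_h^{m-1}}$ converge as well, because $I_m$ contributes only $O(H^\gamma|I_m|)=O(L/H)$ to them. So the term tends to
\[
\exp\Big(A(\psi,\lambda)+L\big[e_h(\lambda u_h,u_J)-k_iu_J\big]\Big),
\]
where $A$ and its first derivatives are bounded independently of $L$ and the multipliers. There are finitely many such terms, of three kinds.

\emph{The case $h=i$ with $J$ containing all competitors.} The bracket vanishes and the limit is $s_\tau D_\tau(\psi)$. This term replaces the threat that has left the queue.

\emph{All other cases with $J\neq\emptyset$.} For $h=i$, the bracket is $k_i(u_J^p-u_J)<0$. For $h\neq i$, it is negative at $\lambda=0$ and $\lambda=1$ by Lemma \ref{lem:shares}. Hence it is negative on $[0,\lambda_0]\cup[1-\lambda_0,1]$ for small $\lambda_0>0$. There, the limit and its derivatives are exponentially small in $L$.

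\emph{The case $J=\emptyset$.} This term is already present in $C^{m-1}_h$. For $h\neq i$, the bracket is $-a_hc(\lambda u_h)^p$. So the limit is exponentially small at $\lambda=1$, and its derivative in $\lambda$ is $O(L^{1/p})$ on $[0,1]$.

For $h\ne i$, we now define $\tau(m,h)$. Every competitor of $h$ holds $\frac{H\rho}{n-1}\mathbf 1_{I_m}$, and the weight is $b'\exp(-Le_h(0,\rho))$. As in \eqref{eq:limit}, $D_{\tau(m,h)}(\varphi_\lambda)$ tends to
\[
D(\psi,\lambda)=b'\exp\big(F_h(\varphi^\circ_\lambda,0)+L\,\Theta_\rho(\lambda)\big),
\]
where $\Theta_\rho$ is taken from Lemma \ref{lem:two} with $u=u_h$. The function $D(\cdot,0)$ does not depend on $L$ or $\rho$. Fix $b'>0$ so small that $\|D(\cdot,0)\|_{\Delta^{m-1}_h}\le\eps_mv_h/8$. The value $D(\psi,1)$ does not depend on $\psi$. By the sign change in Lemma \ref{lem:two}, for large $L$ we can choose $\rho=\rho(L)$ such that $D(\psi,1)=v_h$ and $\rho(L)\to\rho_*$.

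After decreasing $\lambda_0$, there is $c_0>0$ such that, for all $\rho$ near $\rho_*$,
\[
\Theta_\rho'\ge c_0\text{ on }[0,\lambda_0],\qquad\Theta_\rho\ge c_0\text{ on }[\lambda_0,1-\lambda_0],\qquad\Theta_\rho'\le-c_0\text{ on }[1-\lambda_0,1].
\]
On the middle interval, $D\to\infty$ uniformly as $L\to\infty$. On the two outer intervals, for large $L$, we have $D\ge\min\{D(\psi,0),v_h\}$ and $|\partial_\lambda D|\ge c_0LD/2$. This derivative is at least of order $L$, so it dominates the derivatives of all other terms.

Hence, for large $L$, the inequalities for $C_h^m$ in (i) and (ii) hold in the limit with a positive margin. The bound on the weights in (i) and the first part of (v) also hold for large $L$. Fix such an $L$. Then (i) and (ii) hold for all large $H$, still with a margin. So does the second part of (v), since $\|x_m^j-z_j\|_1/H\le T\beta_m/H+|I_m|\to0$.

For $h=i$ and $y'=x_m$, the convergence \eqref{eq:limit} is uniform over all paths bounded by $m$, and it holds for $\widetilde F_i$ too. Moreover, $x^j_m\to y^j$ in $L^2$ because $H^2|I_m|=LH^{2-p}\to0$. Thus $Z_i(x_m)/Z_i(y)\to1$ in probability, and (iii) holds for large $H$. Fix such an $H$.

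Finally, if $B_m$ is disjoint from $\Delta^m_{h_m}$, append a family of threats from Lemma \ref{lem:wall}. Choose its total norm on $\Delta^m_{h_m}$ smaller than the margins in (i) and (ii). This gives (iv).
\end{proof}

\subsection{Solution}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:G}, let $\theta_i\in(0,1]$ and $\gamma\theta_i\ne n$ for all $i$, and suppose that \textup{(A)} or \textup{(B)} holds. Let $z\in\R^n$, $v_i>V_i(z)$ and $\eps>0$. Then there is a Nash equilibrium $\pi$ in which every agent draws one of countably many deterministic paths, and
\[
\PP(\pi\equiv z)\ge1-\eps,\qquad\E\|\pi^i-z_i\|_p^p\le\eps,\qquad|V_i(\pi)-v_i|\le\eps\qquad(i=1,\dots,n).
\]
In particular, the loss vectors of Nash equilibria are dense in $(0,\infty)^n$.
\end{theorem}

\begin{proof}
Perform all stages according to Lemma \ref{lem:stage}. Each stage appends finitely many threats, and at least one. So the queue is never empty, and every threat is eventually carried out. Let
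\[
C_h(\varphi)=\sum_y\omega(y)\,e^{F_h(\varphi,y)}\in(0,\infty],
\]
where $y$ runs over all profiles from the final lists of the competitors of $h$.

\emph{Step 1: Choice of the multipliers.} The stages at which the currently waiting threats were appended tend to infinity with $m$. By (i), the contribution of these threats to $C^m_h$ therefore tends to zero on each $\Delta^l_h$. Hence $C^m_h\to C_h$ there, and (i) gives
\begin{equation}\label{eq:tail}
\|C_h-C^l_h\|_{\Delta^l_h}\le\eps_lv_h\qquad(l\ge0)
\end{equation}
for all multipliers. In particular, $C_h(z_h)$ and $C_h(x^h_m)$ are continuous functions of the multipliers in the product topology. By \eqref{eq:tail} and (ii),
\[
|C_h(z_h)-v_h|\le\eps v_h,\qquad|C_h(x^h_m)-s_{m,h}v_h|\le\eps v_h .
\]
So the continuous map with components $s_{m,h}+\big(C_h(z_h)-C_h(x^h_m)\big)/v_h$ sends the countable product of the intervals $[1/2,2]$ into itself. By the Schauder--Tychonoff theorem it has a fixed point, which we use from now on. Then $C_h$ takes the same value $v_h^*$ at all listed paths of agent $h$, and $|v^*_h-v_h|\le\eps v_h$.

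\emph{Step 2: $C_h\ge v^*_h$ on every $\Delta^m_h$.} This is clear for $m=0$. Suppose that it holds for $m-1$ and that $h$ receives a new path at stage $m$. Every point of $\Delta^m_h$ lies on a segment $(\varphi_\lambda)$ as in (ii), and $C_h\ge v_h^*$ at both ends of this segment. At an interior minimum, the derivative of $C_h(\varphi_\lambda)$ vanishes. By \eqref{eq:tail}, the second alternative in (ii) fails there. So the first one holds, and $C_h(\varphi_\lambda)\ge3v_h>v_h^*$.

\emph{Step 3: $C_h\geq v_h^*$ at every bounded path in the $L^p$-closure $\overline\Delta_h$ of $\bigcup_m\Delta^m_h$.} In this step and the next, series in $m$ run over the stages at which $h$ receives a path, and $u_{m,h}$ denotes her share at stage $m$. Write
\[
x^h_m-z_h=\hat x_m+H_mu_{m,h}\mathbf 1_{I_m},\qquad\|\hat x_m\|_\infty\le\beta_m .
\]
The spikes have disjoint supports and $L^p$-norms $u_{m,h}L_m^{1/p}$. By (v), a finite convex combination $\psi=z_h+\sum\lambda_m(x^h_m-z_h)$ satisfies
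\[
\|\psi-z_h\|_p\ge\tfrac12\max_m\lambda_mu_{m,h}L_m^{1/p}.
\]
Let $\varphi\in\overline\Delta_h$ be bounded, and take such combinations converging to $\varphi$. By (v) again, their coefficients satisfy $\lambda_m\beta_m\le C2^{-m}$, where $C$ denotes constants depending on $\varphi$. Pass to a subsequence along which every coefficient converges. We obtain
\begin{equation}\label{eq:series}
\varphi=z_h+\sum_m\lambda_m(x^h_m-z_h)\ \text{ a.e.},\qquad\lambda_m\ge0,\quad\sum_m\lambda_m\le1,\quad\lambda_m\beta_m\le C2^{-m}.
\end{equation}
Since $\varphi$ is bounded, $\lambda_m\le C/H_m$. Thus the partial sums $\psi_l\in\Delta^l_h$ are uniformly bounded, and $\|\varphi-\psi_l\|_1\le C\eta_l$ by (v).

Every threat waiting after stage $l$ is carried out later. So for large $l$, we obtain from (iii), \eqref{eq:eta}, \eqref{eq:tail} and Step 2 that
\[
C_h(\varphi)\ge(1-\eps_l)\,C^l_h(\varphi)\ge(1-\eps_l)\Big(C^l_h(\psi_l)-\frac1l\Big)\ge(1-\eps_l)\Big(v^*_h-\eps_lv_h-\frac1l\Big).
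\]
Letting $l\to\infty$ proves the claim.

\emph{Step 4: Adapted deviations.} Let $\pi^j$ be a path drawn from the list of agent $j$, by means of $\Xi_j$, with probability proportional to its weight. The total weight $\Omega_j$ of the list lies in $[1,1+\eps]$. Put $\Omega_{-h}=\prod_{j\neq h}\Omega_j$. By \eqref{eq:pathwise}, every $\varphi\in\mathcal A_h$ satisfies
\[
V_h(\varphi,\pi^{-h})=\frac{\E[\mathcal E_h(\varphi)\,\Gamma_h(\varphi)]}{\Omega_{-h}},\qquad\Gamma_h(\varphi)=\sum_y\omega(y)Z_h(y)e^{\widetilde F_h(\varphi,y)}.
\]
By the Borel--Cantelli lemma, almost surely the events in (iii) and (iv) occur at all sufficiently late stages. A bounded path outside $\overline\Delta_h$ lies in one of our balls $B$ that is disjoint from $\overline\Delta_h$, and $(h_m,B_m)=(h,B)$ for infinitely many $m$. For each large such $m$, the threats from (iv) are carried out later, and by (iii) they contribute at least $m/2$ to $\Gamma_h$ at this path. Thus, almost surely, $\Gamma_h=\infty$ at all bounded paths outside $\overline\Delta_h$ simultaneously.

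Suppose now that $V_h(\varphi,\pi^{-h})<\infty$. Then almost every realization of $\varphi$ has the form \eqref{eq:series}. On $(0,T/2]$, it is the sum of $\sum_m\lambda_mH_m^{-1}\mathbf 1_{E_m}$ and a uniformly convergent series of step functions. The latter has a limit at $0+$. If $\bar\varphi_l$ denotes the average of $\varphi$ over $(2^{-l-1}T,2^{-l}T]$, it follows that
\[
\frac{\lambda_m}{H_m}=\lim_{l\to\infty,\ l\in\mathcal N_m}\bar\varphi_l-\lim_{l\to\infty,\ l\in\mathcal N_0}\bar\varphi_l .
\]
So all $\lambda_m$ are measurable with respect to $\bigcap_{t>0}\mathcal F^h_t=\mathcal F^h_0$, which is independent of $W$. Hence the whole realization of $\varphi$ is determined at time $0$, up to a Lebesgue null set. Conditioning on $\mathcal F^h_0$ and using Step 3 yields
\[
V_h(\varphi,\pi^{-h})=\frac{\E[C_h(\varphi)]}{\Omega_{-h}}\ge\frac{v^*_h}{\Omega_{-h}}=V_h(\pi).
\]
Thus $\pi$ is a Nash equilibrium.

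We have $\PP(\pi\equiv z)\ge(1+\eps)^{-n}$ and $(1-\eps)(1+\eps)^{-n}\le V_h(\pi)/v_h\le1+\eps$. By (v), $\|x^h_m-z_h\|_p\le2L_m^{1/p}$, so (i) gives $\E\|\pi^h-z_h\|_p^p\le2^p\eps$. Since $\eps$ is arbitrary, the stated bounds follow. Finally, $e_i(1,n-1)<0$, so \eqref{eq:scale} shows that $V_i(K,\dots,K)\to0$ as $K\to\infty$. This proves the density.
\end{proof}

\begin{corollary}\label{cor:delay}
Under the assumptions of Theorem \ref{thm:main}, let $t_0>0$. There is a Nash equilibrium that remains one if, at each time $t$, every agent also knows the positions of the others, and hence the stock price, up to time $t-t_0$.
\end{corollary}

\begin{proof}
Divide $[0,T]$ into equal periods shorter than $t_0$. In each period, let the agents play an independent copy of an equilibrium from Theorem \ref{thm:main} for that horizon. These strategies do not react to observations.

Fix a deviating agent $h$ and a period. Let $\mathcal H$ be generated by $\Xi_h$, by $W$ up to the start of the period, and by all draws for earlier periods. During the period, the information of $h$ is contained in that generated by $\mathcal H$ and the new increments of $W$. These increments, the competitors' current draws and $\mathcal H$ are independent. So Step 4 applies conditionally on $\mathcal H$, which takes the place of $\mathcal F_0^h$. It shows that the conditional loss of the period is at least its equilibrium value. Now $e^{-a_hY^h}$ is a product over the periods, and the factors of earlier periods are $\mathcal H$-measurable. Backward induction completes the proof.
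\end{proof}

\begin{remark}
Assumption \eqref{eq:G} allows $g$ to be any $C^1$ function on an arbitrarily large bounded interval. For example, $g$ may be linear there, as in \cite[Theorem 3.3]{BG}. The equilibria are supported entirely by the tails of $g$ and of the utility function. They show what the model permits, and are not meant as a description of actual trading.
\end{remark}

\section{Influence of information and preferences}\label{sec:non}

We now give three situations without an equilibrium. The first extends \cite[Proposition 4.1]{BG} from constant to adapted strategies of the competitors. It shows that randomization is necessary and that the delay in Corollary \ref{cor:delay} cannot be zero.

\begin{proposition}\label{prop:pure}
Let $g$ be continuous with $g(x)/x\to\infty$ as $x\to\infty$, and let $\theta_i\in[0,1]$. Suppose that all $\pi^j$ have bounded paths and are progressively measurable for the filtration available to agent $i$, in which $W$ is a Brownian motion. If $V_i(\pi)<\infty$, then $\pi^i$ is not a best response. In particular, there is no pure Nash equilibrium.
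\end{proposition}

\begin{proof}
Adding a constant $K$ to $\pi^i$ up to time $t$ changes $Y^i$ by
\[
\Psi_t=\int_0^td^K_s\,\dx s+\sigma KW_t ,
\]
where $\inf_sd^K_s/K^2\to\infty$ almost surely as $K\to\infty$. The agent observes $\Psi$. Let her return to $\pi^i$ at the first time $\tau$ at which $|\Psi|=1$, with $\tau=T$ if there is no such time. On the time scale $K^{-2}$, the process $\Psi$ is a multiple of a Brownian motion plus a drift that tends to infinity. Hence $\Psi_\tau\to1$ in probability, while $|\Psi_\tau|\le1$. By dominated convergence, the new loss tends to $e^{-a_i}V_i(\pi)<V_i(\pi)$.
\end{proof}

At one particular exponent, the agent can use this argument without seeing the others.

\begin{theorem}\label{thm:res}
Let $g(x)=\alpha\sgn(x)|x|^\gamma$. If $\gamma\theta_i=n$ for some $i$, there is no Nash equilibrium.
\end{theorem}

\begin{proof}
Here $G=G_0$, and \eqref{eq:de} gives
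\[
\partial_x\big[(x-\vartheta_ir)G(x+r)\big]=c\,p\,x\,|x+r|^{\gamma-1}.
\]
Use the convention $\sgn(0)=1$. Replacing $x$ by $x+K\sgn(x)$ increases the bracket by
\[
c\,p\int_0^K(|x|+u)\,|x+u\sgn(x)+r|^{\gamma-1}\,\dx u\ge c_1(|x|+K)K^\gamma ,
\]
where $c_1>0$ does not depend on $x$, $r$ or $K$. For $K\ge1$, the other drift terms in \eqref{eq:Y} change by at most $C(|x|+K)K$. So for large $K$, adding $K\sgn(\pi^i)$ to $\pi^i$ up to time $t$ increases $Y^i$ by at least
\[
\Psi_t=\frac{c_1}{2}K^pt+\sigma K\int_0^t\sgn(\pi^i_s)\,\dx W_s ,
\]
whatever the others do. This lower bound is adapted to $(\mathcal F^i_t)$, and the integral is a Brownian motion. Stopping when $|\Psi|=1$, we conclude as in Proposition \ref{prop:pure}.
\end{proof}

The last obstruction needs at least three agents. Threats that are strong enough for an agent with large $\kappa_i$ may give another agent an infinite loss. We use the Loomis--Whitney inequality in the following form, see \cite{F}. If $\Xi_1,\dots,\Xi_d$ are independent, $d\geq2$, and $X_h\ge0$ is a function of them that does not depend on $\Xi_h$, then
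\begin{equation}\label{eq:LW}
\E\prod_{h=1}^dX_h^{1/(d-1)}\le\prod_{h=1}^d(\E X_h)^{1/(d-1)}.
\end{equation}

\begin{theorem}\label{thm:poly}
Assume \eqref{eq:G} and $\theta_j\in(0,1]$ for all $j$. If $(n-1)\kappa_i>\sum_j\kappa_j$ for some $i$, there is no Nash equilibrium.
\end{theorem}

\begin{proof}
The assumption reads $(n-2)\kappa_i>\kappa_{-i}:=\sum_{j\neq i}\kappa_j$, so $n\ge3$. Let $\pi$ be a profile with finite losses. We show that agent $i$ can make her loss arbitrarily small.

Write $\E_W$ for the conditional expectation given $W$, that is, for integration over $\Xi_1,\dots,\Xi_n$. Finiteness under $\E_W$ is meant almost surely. Let $M^j=\int_0^T\pi^j\,\dx W$ and $N_j=1+|M^j|+\|\pi^j\|_2^2$. Given $W$, the pair $(\pi^j,M^j)$ is a function of $\Xi_j$. By \eqref{eq:G} and Young's inequality, for every $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{eq:young}
\big|-a_hY^h-k_h\|R^h\|_p^p\big|\le\eta\|R^h\|_p^p+C_\eta\Big(\|\pi^h\|_p^p+\sum_jN_j\Big).
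\end{equation}

\emph{Step 1: Each $N_j$ has all exponential moments under $\E_W$.} Take $h\ne j$. We know that $\E_We^{-a_hY^h}<\infty$. Fix all $\Xi_l$ with $l\neq j$ by Fubini's theorem and use \eqref{eq:young}. This gives constants $c_1,C_1>0$ with
\[
\E_W\exp\big(c_1\|\pi^j\|_p^p-C_1N_j\big)<\infty .
\]
For each real $b$, we also have $\E_W\exp(bM^j-b^2\|\pi^j\|_2^2/2)<\infty$, since the unconditional expectation is at most $1$. Taking $b=\pm C_1$, the Cauchy--Schwarz inequality yields
\[
\E_W\exp\big(\tfrac12c_1\|\pi^j\|_p^p-C_2\|\pi^j\|_2^2\big)<\infty
\]
for some $C_2$. As $p>2$, the variable $\|\pi^j\|_2^2$ has all exponential moments. By the Cauchy--Schwarz inequality with integer $b$, so does $|M^j|$.

\emph{Step 2: The tail of $R^i$.} For $h\ne i$, let $U_h=\sum_{j\ne i,h}\pi^j$. Fix $\Xi_i$ and $\Xi_h$. Then \eqref{eq:young}, Step 1 and H\"older's inequality give
\[
\E_W\exp\big(k\|U_h\|_p^p\big)<\infty\qquad\text{for all }k<k_h .
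\]
We have $(n-2)R^i=\sum_{h\ne i}U_h$. By the inequalities of Minkowski and H\"older,
\[
(n-2)^p\|R^i\|_p^p\le\kappa_{-i}^\gamma\sum_{h\neq i}\kappa_h^{-\gamma}\|U_h\|_p^p .
\]
Equivalently,
\[
\bar k\,\|R^i\|_p^p\le\frac1{n-2}\sum_{h\ne i}k_h\|U_h\|_p^p,\qquad\bar k:=k_i\Big(\frac{(n-2)\kappa_i}{\kappa_{-i}}\Big)^\gamma>k_i .
\]
Now \eqref{eq:LW}, applied under $\E_W$ with $d=n-1$, shows that $\E_W\exp(k\|R^i\|_p^p)<\infty$ for all $k<\bar k$.

\emph{Step 3: Spikes are profitable.} For a step function $\varphi$, let $\Lambda(\varphi)=\E_W\exp(-a_iY^i(\varphi,\pi^{-i}))$. This is finite by \eqref{eq:young}, Steps 1 and 2 and H\"older's inequality. Suppose that $\varphi$ vanishes after some time $t<T$, and put $\varphi'=\varphi+H\mathbf 1_{(t,t+LH^{-p}]}$.

As $H\to\infty$, the spike raises the drift part of $Y^i$ by an amount that tends to $cL$ pointwise. Its stochastic integral depends only on $W$ and tends to $0$ in probability, so we can take the corresponding factor out of $\E_W$. Since $\|\varphi'\|_p^p=\|\varphi\|_p^p+L$, the estimate \eqref{eq:young} gives an $\E_W$-integrable majorant for what remains. Hence
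\[
\Lambda(\varphi')\longrightarrow e^{-a_icL}\Lambda(\varphi)\qquad\text{in probability.}
\]

Fix $\eps>0$ and times $0=t_1<t_2<\dots\uparrow T$. Choosing first $L$ and then $H$ large, we find deterministic spikes $\nu_m$ supported in $(t_m,t_{m+1}]$ such that the event
\[
O_m=\Big\{\Lambda\Big(\nu_m+\sum_{l\in J}\nu_l\Big)>\eps\text{ for some }J\subset\{1,\dots,m-1\}\Big\}
\]
has probability at most $2^{-m}$. Let $(\mathcal F^W_t)$ be the augmented filtration of $W$. Agent $i$ first plays $\nu_1$. If $\nu_m$ is her latest spike, she next plays $\nu_l$ for the first $l>m$ with $\PP(O_m\,|\,\mathcal F^W_{t_l})>1/2$, provided there is one. At all other times she holds nothing.

By Doob's inequality, the probability that such an $l$ exists for a given $m$ is at most $2^{1-m}$. So almost surely she plays finitely many spikes, and her strategy lies in $\mathcal A_i$. If $\nu_m$ is her last spike, then $O_m$ does not occur, by L\'evy's zero-one law. Therefore her conditional loss given $W$ is at most $\eps$, and so is her loss. Since $V_i(\pi)>0$, the profile $\pi$ is not an equilibrium.
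\end{proof}

Together, Theorems \ref{thm:main}, \ref{thm:res} and \ref{thm:poly} give the classification stated in the introduction.

\begin{corollary}\label{cor:class}
Let $g(x)=\alpha\sgn(x)|x|^\gamma$ with $\alpha>0$ and $\gamma>1$, and let $\theta_i\in(0,1]$ for all $i$.
\begin{enumerate}
\item[a)] If \textup{(A)} holds, in particular for two agents or for identical agents, a Nash equilibrium exists if and only if $\gamma\neq n/\theta_i$ for all $i$.
\item[b)] Let $\gamma<n/\max_i\theta_i$. A Nash equilibrium exists if $(n-1)\max_i\kappa_i<\sum_j\kappa_j$, and none exists if $(n-1)\max_i\kappa_i>\sum_j\kappa_j$.
\end{enumerate}
\end{corollary}

\begin{example}
Example 4.4 of \cite{BG} has two CARA investors with $\theta_1=0.5$ and $\theta_2=0.7$, and power impact with $\gamma\le1$. If we continue this example to $\gamma>1$, there is never a pure equilibrium. A randomized one exists for every such exponent except $20/7$ and $4$.

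For three CARA investors with $\gamma=2$, equal positive competition weights and $\delta_1=\delta_2=1$, an equilibrium exists if $\delta_3<4$, and none exists if $\delta_3>4$.
\end{example}

\section{Optimization under CRRA utility with superlinear price impact}\label{sec:crra}

As in \cite[Section 5]{BG}, $\pi^i$ now denotes the invested fraction of wealth. Thus $\dx X^i_t=X^i_t\pi^i_t\,\dx S_t/S_t$ with $X^i_0>0$. Agent $i$ maximizes
\[
\E\Big[U_i\Big(X^i_T\prod_{j\neq i}(X^j_T)^{-\vartheta_i}\Big)\Big],\qquad U_i(x)=\frac{x^{1-1/\delta_i}}{1-1/\delta_i},
\]
with $U_i=\ln$ if $\delta_i=1$. We again require equilibria to have finite expected utilities. The next theorem confirms the non-existence conjectured in \cite[Remark 5.3]{BG} for pure strategies. For randomized strategies, the answer depends on the risk aversion.

\begin{theorem}
Let $g$ be continuous with $g(x)/x\to\infty$ as $x\to\infty$, and let $\theta_i\in[0,1]$ for all $i$.
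\begin{enumerate}
\item[a)] There is no pure Nash equilibrium.
\item[b)] If $\delta_i>1$ for some $i$, there is no randomized Nash equilibrium either.
\item[c)] If $\delta_i<1$ and $\theta_i>0$ for all $i$, then Theorems \ref{thm:main}, \ref{thm:res} and \ref{thm:poly} and Corollaries \ref{cor:delay} and \ref{cor:class} hold for this game under their respective assumptions, with $a_i=1/\delta_i-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By It\^o's formula, the logarithm of the argument of $U_i$ is a constant plus the variable $Y^i$ from \eqref{eq:Y} with $\chi=1$. If $\delta_i<1$, the expected utility is therefore a negative constant times $\E[e^{-a_iY^i}]$. This proves c).

For a), use the deviation from Proposition \ref{prop:pure}. It changes $Y^i$ by a variable that is bounded by $1$ in absolute value and tends to $1$ in probability. By dominated convergence, it strictly increases a finite expected utility for large $K$, whatever the value of $\delta_i$.

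For b), let agent $i$ use $\pi^i+K$ on all of $[0,T]$. Then $Y^i\to\infty$ almost surely as $K\to\infty$. Since $U_i$ is positive and unbounded, Fatou's lemma shows that her expected utility tends to infinity.
\end{proof}

\section{Conclusion}

Superlinear price impact rules out equilibria when the investors see each other's positions immediately. With private randomization and impact of power growth, existence depends instead on the exponent and on how much the investors' preferences differ. For power impact and positive competition weights, we have settled the question for two CARA investors and for identical ones. In these cases, the game has either no equilibrium or equilibria close to every constant profile. The same is true for CRRA investors with relative risk aversion above one.

Some cases remain open. We have not treated the equality $(n-1)\max_i\kappa_i=\sum_j\kappa_j$, or the gap between (A) and Theorem \ref{thm:poly} when $\gamma\theta_i>n$ for some $i$. The construction also does not cover vanishing competition weights or logarithmic utility.

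\end{document}
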